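\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
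\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\spro}{\langle}{\rangle}

\begin{document}

\title{A short proof of the unified convergence theorem\\ for gradient descent optimization methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum, RMSprop, Adam, and many other optimizers for deep neural networks are instances of one recursion, the unified gradient descent (UGD) method of Ibragimov and Jentzen. Their main theorem says that, for learning rates $n^{-\nu}$ with $3/4<\nu\le1$, every bounded UGD trajectory converges with a rate to a critical point, provided that the objective is a Kurdyka--{\L}ojasiewicz function with a locally Lipschitz gradient. We give a self-contained proof of about two pages. The loss plus the learning rate is eventually a strict Lyapunov function, and its descent inequality has no error term. The {\L}ojasiewicz argument then produces one convergent series, from which we read off finite length, criticality of the limit, and both rates. The proof covers the whole range $1/2<\nu\le1$, whose lower endpoint is sharp. We also correct a minor slip in the constant of the original statement.
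\end{abstract}

\tableofcontents

\section{Introduction}

Deep neural networks (DNNs) are usually trained by variants of gradient descent (GD) that average past gradients and rescale the coordinates of each step. The best known example is the Adam optimizer of Kingma \& Ba \cite{KB}. Ibragimov \& Jentzen \cite{IJ} placed the deterministic versions of the momentum, Nesterov, RMSprop, Adam, Adamax, Nadam, Nadamax, Adan, AdaBelief, AMSGrad, and Yogi optimizers in one scheme, the \emph{unified gradient descent} (UGD) method. Their main result, \cite[Theorem~3.9]{IJ}, gives convergence with rates of all bounded UGD trajectories for \emph{Kurdyka--{\L}ojasiewicz} (KL) objective functions. Its special case with a constant momentum factor is \cite[Theorem~1.1]{IJ}.

The purpose of this article is to give a simple proof of that result. The proof rests on three observations.
\begin{enumerate}[label=(\alph*)]
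\item\label{obs:a} The loss plus the learning rate eventually decreases. The decay of the learning rate absorbs every error caused by momentum, perturbation, and discretization.
\item\label{obs:b} The distance to a cluster point, truncated at the radius of a KL neighborhood, becomes monotone once a multiple of a power of this Lyapunov function is added. This gives convergence.
\item\label{obs:c} The series that bounds the length of the trajectory also gives the criticality of the limit and the rates. No recursion for the optimization error has to be solved.
\end{enumerate}

\subsection{Main result: Convergence with rates for the UGD method}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. Vectors carry the Euclidean norm and matrices the operator norm. KL functions are recalled in Definition~\ref{def:KL}.

\begin{theorem}\label{thm:main}
Let $\fd\in\N$, $\nu\in(1/2,1]$, and let $\cL\colon\R^\fd\to\R$ be a KL function whose gradient is locally Lipschitz continuous. Let $\bbA\colon\N\to\R^{\fd\times\fd}$, $\Theta\colon\N_0\to\R^\fd$, $\mu\colon\N\to\R^\fd$, and $p\colon\N\to\R$ be bounded sequences with $\spro{x,\bbA_nx}\ge\norm{x}^2$ for all $n\in\N$, $x\in\R^\fd$. Let $\alpha\colon\N\to[0,1]$ satisfy $\limsup_{n\to\infty}\alpha_n<1$, let $\m\colon\N_0\to\R^\fd$, and assume for all $n\in\N$ that
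\begin{align}
\m_n&=\alpha_n\m_{n-1}+(1-\alpha_n)\bigl[\nabla\cL(\Theta_{n-1})+n^{-\nu}\mu_n\bigr],\label{eq:m}\\
\Theta_n&=\Theta_{n-1}-n^{-\nu}\bbA_n\bigl[p_n\m_n+(1-p_n)\nabla\cL(\Theta_{n-1})\bigr].\label{eq:Theta}
\end{align}
Then $\sum_{n=1}^\infty\norm{\Theta_n-\Theta_{n-1}}<\infty$, and there exist $\vartheta\in\R^\fd$ and $\rho,\fC\in(0,\infty)$ such that
\begin{enumerate}[label=(\roman*)]
\item\label{item:all} for all $n\in\N$ we have
\begin{equation}\label{eq:result}
\textstyle\norm{\nabla\cL(\vartheta)}+\abs{\cL(\Theta_n)-\cL(\vartheta)}+\norm{\Theta_n-\vartheta}^\rho\le\fC\bigl[\sum_{j=1}^nj^{-\nu}\bigr]^{-1},
\end{equation}
\item\label{item:rho} for all $n\in\N$ with $\norm{\Theta_n-\vartheta}\le1$, and hence for all but finitely many $n$, inequality \eqref{eq:result} holds with $\rho$ in place of $\fC$.
\end{enumerate}
\end{theorem}

Here $\Theta$ is the sequence of iterates, $\m$ is the momentum, $\mu$ is a perturbation, and $\bbA$ carries the adaptive scaling. The right-hand side of \eqref{eq:result} tends to zero, so $\vartheta$ is a critical point and $\Theta_n\to\vartheta$.

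The hypotheses are weaker than those of \cite[Theorem~3.9]{IJ}, which also requires $\nu>3/4$ and symmetric matrices $\bbA_n$. For $0<\nu\le1/2$ the trajectory need not converge (Example~\ref{ex:half}).

The conclusion in \cite{IJ} is printed with $\fC=\rho$ for all $n$. Taken literally this is false, since at $n=1$ it fails for every $\rho$ once $\norm{\Theta_1-\vartheta}\ge2$ (Example~\ref{ex:constant}). The slip occurs in the last step of the proof there, where a constant and an exponent are merged, and it does not affect the rates. Items \ref{item:all} and \ref{item:rho} give the printed inequality at all but finitely many indices, and the same inequality with a larger constant at the others.

\subsection{Application of the main result: Adam for deep neural networks}

As an illustration we recover \cite[Corollary~1.2]{IJ}, with the same correction and the larger range of $\nu$.

\begin{cor}[Adam for DNNs]\label{cor:Adam}
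Let $L,M,\ell_0,\dots,\ell_L\in\N$, let $(x_k,y_k)\in\R^{\ell_0}\times\R^{\ell_L}$ for $1\le k\le M$, and let $\sigma\colon\R\to\R$ be analytic and act on vectors componentwise. Identify $\R^\fd$ with $\prod_{k=1}^L(\R^{\ell_k\times\ell_{k-1}}\times\R^{\ell_k})$, and for $\theta=(W_1,b_1,\dots,W_L,b_L)\in\R^\fd$ let
\begin{gather*}
\cN^{1,\theta}(x)=W_1x+b_1,\qquad \cN^{k,\theta}(x)=W_k\,\sigma(\cN^{k-1,\theta}(x))+b_k\quad(2\le k\le L),\\
\textstyle\cL(\theta)=\frac1M\sum_{k=1}^M\norm{\cN^{L,\theta}(x_k)-y_k}^2.
\end{gather*}
Let $\beta_1,\beta_2\in[0,1)$, $\delta\in(0,\infty)$, $\nu\in(1/2,1]$, and let $\eta\colon\N\to(0,\infty)$ satisfy $0<\inf_nn^\nu\eta_n\le\sup_nn^\nu\eta_n<\infty$. Let $\Theta,\m,\bbM\colon\N_0\to\R^\fd$ satisfy, for all $n\in\N$ and all coordinates $i$,
\begin{gather*}
\m_n^i=\beta_1\m_{n-1}^i+(1-\beta_1)\,\partial_i\cL(\Theta_{n-1}),\qquad
\bbM_n^i=\beta_2\bbM_{n-1}^i+(1-\beta_2)\,[\partial_i\cL(\Theta_{n-1})]^2,\\
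\Theta_n^i=\Theta_{n-1}^i-\frac{\eta_n\,\m_n^i}{1-\beta_1^n}\biggl[\delta+\Bigl(\frac{\abs{\bbM_n^i}}{1-\beta_2^n}\Bigr)^{1/2}\biggr]^{-1},
\end{gather*}
and assume that $\Theta$ is bounded. Then there exist $\vartheta\in\R^\fd$ and $\rho,\fC\in(0,\infty)$ such that \eqref{eq:result} holds for all $n\in\N$.
\end{cor}

The function $\cL$ is the mean squared error of a fully connected network with layer widths $\ell_0,\dots,\ell_L$ on $M$ data pairs, and $\Theta$ is full-batch Adam with learning rates $\eta_n$.

\subsection{Literature overview}

We describe the arguments closest to ours and say which ingredients are borrowed.

\subsubsection*{The {\L}ojasiewicz argument with and without errors}

The idea of bounding the length of a trajectory by a concave power of the objective gap is due to {\L}ojasiewicz, whose gradient inequality is proved in \cite{Loj}. Versions for descent algorithms are in \cite{AMA,ABS}, and the step \eqref{eq:concave} below is this classical argument. The local nature of the KL inequality is usually handled by trapping the iterates in a neighborhood \cite{AMA,ABS} (see \cite{Barta} for an abstract form in continuous time), or by making the inequality uniform on the set of cluster points \cite{BST}. Observation~\ref{obs:b} is a short substitute for these steps.

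Adding a vanishing correction to the objective is also a known idea. It appears for perturbed gradient flows in \cite{HT,CJ}, for inexact algorithms in \cite{SJCZ}, and for random reshuffling in Li, Milzarek \& Qiu \cite{LMQ}. The usual correction is the tail of the accumulated errors. Our use of the subadditivity of $t\mapsto t^a$ in \eqref{eq:KLE} follows \cite{LMQ}.

The closest general result is the framework of Qiu, Ma, Li \& Milzarek \cite[Theorems~1 and~4]{QMLM} for approximate descent methods with a globally Lipschitz gradient. For errors of the size that occurs here, it already has the threshold $\nu>1/2$. For $\nu<1$ it also gives rates in terms of the KL exponent that are finer than \eqref{eq:result}. We therefore claim no novelty for the threshold. Mordukhovich \& P\'erez-Aros \cite{MP} treat inexact proximal reshuffling under a KL condition at one cluster point, including the case $\nu=1$. In this line of work one first proves that cluster points are critical, then proves convergence under a summability condition on the error tails, and then derives rates in a further step. In \cite{MP} that step rests on lemmas for nonlinear scalar recursions.

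\subsubsection*{Convergence analyses for UGD and related optimizers}

KL analyses of particular momentum and adaptive methods include \cite{BB,DK,BPT}. The UGD scheme and its convergence theorem are due to \cite{IJ}. So is the fact that its momentum follows the gradient up to the order of the learning rate \cite[Proposition~2.7]{IJ}, which we reprove in Lemma~\ref{lem:track}. The proof in \cite{IJ} passes through fifteen auxiliary results (Lemma~2.2 to Corollary~2.9, and Proposition~3.2 to Lemma~3.8). It corrects the loss by error tails, divides the indices into three classes by the size of the gradient, traps the iterates by induction, and solves a perturbed quadratic recursion.

Our correction $n^{-\nu}$ is deliberately larger than the error tail, which has order $n^{1-3\nu}$. The surplus enters the dissipation, so that a single quantity $r_n$ controls the step, the gradient, and the correction. This removes the tail sums and the classification of indices. Observation~\ref{obs:c} then removes the preliminary proof of criticality and the separate rate analysis. It uses only the classical estimate behind the Abel--Olivier theorem on series with monotone terms. The contribution of this article is the resulting proof, which invokes none of the results above.

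\subsection{Structure of this article}

Section~\ref{sec:weak} proves the descent inequality and with it the convergence of the loss. Section~\ref{sec:strong} adds the KL inequality, proves Theorem~\ref{thm:main}, and gives the two examples. Section~\ref{sec:Adam} deduces Corollary~\ref{cor:Adam}.

\section{Weak convergence for GD optimization methods}\label{sec:weak}

Weak convergence means convergence of the values $\cL(\Theta_n)$. The KL inequality is not used in this section.

\subsection{The UGD method}

\begin{setting}\label{set:UGD}
Assume the hypotheses of Theorem~\ref{thm:main} and fix a cluster point $\vartheta$ of the bounded sequence $\Theta$. For $n\in\N$ let
\[
\gamma_n=n^{-\nu},\qquad g_n=\nabla\cL(\Theta_{n-1}),\qquad v_n=p_n\m_n+(1-p_n)g_n,
\]
so that $\Theta_n=\Theta_{n-1}-\gamma_n\bbA_nv_n$, and let
\begin{equation}\label{eq:Er}
E_{n-1}=\cL(\Theta_{n-1})-\cL(\vartheta)+\gamma_n,\qquad r_n=\bigl(\norm{v_n}^2+\tfrac1n\bigr)^{1/2}.
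\end{equation}
\end{setting}

The symbols $O$ and $o$ refer to $n\to\infty$, and all constants may depend on the trajectory. We use freely that $\gamma_{n-1}/\gamma_n\to1$, and that $\nabla\cL$ is bounded and Lipschitz continuous on a closed ball containing the trajectory.

\subsection{Convergence rate for the momentum error}

\begin{lemma}\label{lem:track}
In Setting~\ref{set:UGD} we have $\Theta_n-\Theta_{n-1}=O(\gamma_n)$ and $v_n-g_n=O(\gamma_n)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
By \eqref{eq:m}, $\m_n$ is a convex combination of $\m_0$ and the uniformly bounded vectors $g_j+\gamma_j\mu_j$. Hence $\m$ and $v$ are bounded. This gives $\Theta_n-\Theta_{n-1}=O(\gamma_n)$, and therefore $g_n-g_{n-1}=O(\gamma_n)$. Using \eqref{eq:m} again,
\[
\m_n-g_n=\alpha_n(\m_{n-1}-g_n)+(1-\alpha_n)\gamma_n\mu_n=\alpha_n(\m_{n-1}-g_{n-1})+O(\gamma_n).
\]
Put $e_n=\norm{\m_n-g_n}/\gamma_n$. Since $\limsup_n\alpha_n\gamma_{n-1}/\gamma_n<1$, there are $q\in(0,1)$ and $B\in(0,\infty)$ such that, for all large $n$,
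\[
e_n\le qe_{n-1}+(1-q)B\le\max\{e_{n-1},B\}.
\]
Thus $e$ is bounded, and $v_n-g_n=p_n(\m_n-g_n)=O(\gamma_n)$.
\end{proof}

\subsection{Weak convergence of UGD}

By definition $r_n\ge\norm{v_n}$ and $r_n\ge n^{-1/2}$. Together with $\nu>1/2$ and Lemma~\ref{lem:track}, this gives
\begin{equation}\label{eq:control}
\gamma_n=o(r_n),\qquad g_n=O(r_n),\qquad \Theta_n-\Theta_{n-1}=O(\gamma_nr_n).
\end{equation}

\begin{prop}[The loss plus the learning rate decreases]\label{prop:descent}
In Setting~\ref{set:UGD} we have $E_n\to0$, and there exists $N\in\N$ such that for all $n\ge N$
\begin{equation}\label{eq:descent}
E_{n-1}-E_n\ge\tfrac12\gamma_nr_n^2\qquad\text{and}\qquad0<E_n<E_{n-1}\le1.
\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
The mean value theorem gives a point $\xi_n$ on the segment from $\Theta_{n-1}$ to $\Theta_n$ with
\[
\cL(\Theta_{n-1})-\cL(\Theta_n)=\gamma_n\spro{\nabla\cL(\xi_n),\bbA_nv_n}.
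\]
By Lemma~\ref{lem:track} and \eqref{eq:control}, $\nabla\cL(\xi_n)=g_n+O(\gamma_n)=v_n+o(r_n)$. Moreover, $\bbA_nv_n=O(r_n)$ and $\gamma_n-\gamma_{n+1}=\gamma_n(\nu+o(1))/n$. Therefore
\[
\frac{E_{n-1}-E_n}{\gamma_n}=\spro{v_n,\bbA_nv_n}+\frac\nu n+o(r_n^2)\ge\norm{v_n}^2+\frac\nu n+o(r_n^2)\ge(\nu+o(1))\,r_n^2.
\]
As $\nu>1/2$, the first inequality in \eqref{eq:descent} holds for all large $n$. So $E$ is eventually strictly decreasing. It tends to zero along a subsequence, because $\vartheta$ is a cluster point of $\Theta$. Hence $E_n\to0$, and $0<E_n<E_{n-1}\le1$ for all large $n$.
\end{proof}

\section{Strong convergence for GD optimization methods}\label{sec:strong}

Strong convergence means convergence of the iterates. We need the KL inequality only at the point $\vartheta$.

\subsection{Kurdyka--{\L}ojasiewicz (KL) functions}

We use the same notion as \cite[Definition~3.1]{IJ}.

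\begin{definition}[KL functions]\label{def:KL}
A function $\cL\in C^1(\R^\fd,\R)$ is a KL function if every $\vartheta\in\R^\fd$ admits $\eps,c\in(0,\infty)$ and $a\in(0,1)$ such that
\begin{equation}\label{eq:KL}
\abs{\cL(x)-\cL(\vartheta)}^a\le c\,\norm{\nabla\cL(x)}\qquad\text{whenever }\norm{x-\vartheta}<\eps.
\end{equation}
\end{definition}

If $\eps$ is so small that $\abs{\cL(x)-\cL(\vartheta)}\le1$ on this ball, then \eqref{eq:KL} remains true when $a$ is increased. So we may always take $a$ as close to $1$ as we wish.

\subsection{UGD applied to KL functions}

\begin{prop}\label{prop:strong}
Assume Setting~\ref{set:UGD} and let $N$ be as in Proposition~\ref{prop:descent}. Then $\Theta_n\to\vartheta$, and there exist $a\in(0,1)$ and $C\in(0,\infty)$ such that for all $n\ge N$
\begin{equation}\label{eq:key}
E_{n-1}\le Cr_n\qquad\text{and}\qquad\gamma_nr_n\le\tfrac{2C}{1-a}\bigl(E_{n-1}^{1-a}-E_n^{1-a}\bigr).
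\end{equation}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:strong}]
Choose $\eps,c,a$ in \eqref{eq:KL} with $\frac1{2\nu}\le a<1$, so that $\gamma_n^a\le n^{-1/2}\le r_n$. Let $n\ge N$ satisfy $\norm{\Theta_{n-1}-\vartheta}<\eps$. The subadditivity of $t\mapsto t^a$, \eqref{eq:KL}, and \eqref{eq:control} give
\begin{equation}\label{eq:KLE}
E_{n-1}\le E_{n-1}^a\le\abs{\cL(\Theta_{n-1})-\cL(\vartheta)}^a+\gamma_n^a\le c\norm{g_n}+r_n\le Cr_n,
\end{equation}
with $C$ independent of $n$. The concavity of $t\mapsto t^{1-a}$ and \eqref{eq:descent} then give
\begin{equation}\label{eq:concave}
E_{n-1}^{1-a}-E_n^{1-a}\ge(1-a)\,\frac{E_{n-1}-E_n}{E_{n-1}^a}\ge\frac{1-a}{2C}\,\gamma_nr_n.
\end{equation}
Thus \eqref{eq:key} holds for these $n$. By \eqref{eq:control}, they also satisfy $\norm{\Theta_n-\Theta_{n-1}}\le K(E_{n-1}^{1-a}-E_n^{1-a})$ with $K>0$ independent of $n$.

For $n\ge N-1$ put
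\[
D_n=\min\{\eps,\norm{\Theta_n-\vartheta}\}+KE_n^{1-a}.
\]
Then $D_n\le D_{n-1}$ for \emph{every} $n\ge N$. If $\norm{\Theta_{n-1}-\vartheta}<\eps$, this follows from the last bound and the triangle inequality. Otherwise the first summand of $D_{n-1}$ has its largest possible value $\eps$, and the second summand decreases anyway. Since $D$ tends to zero along a subsequence, $D_n\to0$. Hence $\Theta_n\to\vartheta$. In particular, \eqref{eq:key} holds for all but finitely many $n\ge N$. Both right-hand sides in \eqref{eq:key} are positive, so enlarging $C$ covers the rest.
\end{proof}

\subsection{Convergence rates for UGD}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work in Setting~\ref{set:UGD}, take $N,a,C$ from Proposition~\ref{prop:strong}, and put $S_n=\sum_{j=1}^n\gamma_j$. The second inequality in \eqref{eq:key} telescopes. With \eqref{eq:control} we obtain
\begin{equation}\label{eq:series}
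\sum_{n=1}^\infty\gamma_nr_n<\infty\qquad\text{and}\qquad\norm{\Theta_n-\vartheta}\le\sum_{j>n}\norm{\Theta_j-\Theta_{j-1}}=O(E_n^{1-a}).
\end{equation}
In particular, the trajectory has finite length. Since $S_n\to\infty$, the first series forces $\liminf_nr_n=0$. As $g_n=O(r_n)$ and $g_n\to\nabla\cL(\vartheta)$, we conclude that $\nabla\cL(\vartheta)=0$.

The same series gives the rate. By monotonicity and the first inequality in \eqref{eq:key}, for all $n\ge N$,
\[
E_n\sum_{j=N}^n\gamma_j\le\sum_{j=N}^n\gamma_jE_{j-1}\le C\sum_{j=1}^\infty\gamma_jr_j<\infty
\qquad\text{and}\qquad
\gamma_nS_n\le\sum_{j=1}^\infty\gamma_j^2<\infty.
\]
So $E_n$ and $\gamma_n$ are both $O(1/S_n)$. Since $\cL(\Theta_n)-\cL(\vartheta)=E_n-\gamma_{n+1}$, this and \eqref{eq:series} give $B\in(0,\infty)$ with
\[
\abs{\cL(\Theta_n)-\cL(\vartheta)}+\norm{\Theta_n-\vartheta}^{1/(1-a)}\le B/S_n\qquad\text{for all }n\in\N.
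\]
Item~\ref{item:rho} follows with $\rho=\max\{B,1/(1-a)\}$. Only finitely many $n$ have $\norm{\Theta_n-\vartheta}>1$, so item~\ref{item:all} holds for a sufficiently large $\fC\ge\rho$.
\end{proof}

\subsection{Sharpness of the statement}

The following examples are not needed for the proof. In both, $\fd=1$, $\bbA_n=p_n=1$, and $\alpha_n=0$, so that \eqref{eq:m} and \eqref{eq:Theta} reduce to
\[
\Theta_n=\Theta_{n-1}-n^{-\nu}\cL'(\Theta_{n-1})-n^{-2\nu}\mu_n.
\]
The first is a bounded variant of the example in \cite[Section~3]{SJCZ}.

\begin{example}[The threshold $1/2$ cannot be lowered]\label{ex:half}
Let $0<\nu\le1/2$ and $\cL=0$, which is a KL function. Put $\Theta_n=\sin(\sum_{j=1}^nj^{-2\nu})$ and $\mu_n=n^{2\nu}(\Theta_{n-1}-\Theta_n)\in[-1,1]$. All hypotheses of Theorem~\ref{thm:main} other than $\nu>1/2$ hold. The argument of the sine tends to infinity with increments tending to zero, so $\Theta$ does not converge.
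\end{example}

\begin{example}[One cannot take $\fC=\rho$ for all $n$]\label{ex:constant}
Let $\nu\in(3/4,1]$, $\cL(x)=x^2/4$, $\mu_n=0$, and $\Theta_0=4$. Then $\Theta_n=(1-n^{-\nu}/2)\Theta_{n-1}$ is bounded, $\Theta_1=2$, and the hypotheses of \cite[Theorems~1.1 and~3.9]{IJ} hold. If \eqref{eq:result} holds for all $n$, then $\cL'(\vartheta)=0$, so $\vartheta=0$. With $\fC=\rho$ the case $n=1$ reads $1+2^\rho\le\rho$, which is false for every $\rho>0$.
\end{example}

\section{Strong convergence for specific GD optimization methods}\label{sec:Adam}

The reductions of the individual optimizers to UGD are given in \cite[Section~4]{IJ}, and we include only the one for Adam. It uses one external result, the theorem of {\L}ojasiewicz \cite{Loj} that every real analytic function $\R^\fd\to\R$ is a KL function in the sense of Definition~\ref{def:KL}.

\begin{proof}[Proof of Corollary~\ref{cor:Adam}]
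The function $\cL$ is built from polynomials and $\sigma$ by composition, so it is analytic. Hence it is a KL function with a locally Lipschitz gradient. Each $\bbM_n^i$ is a convex combination of $\bbM_0^i$ and the uniformly bounded numbers $[\partial_i\cL(\Theta_j)]^2$, so $\bbM$ is bounded. Also $1-\beta_k\le1-\beta_k^n\le1$ for $k\in\{1,2\}$. Thus there is $\lambda\in(0,1]$ such that all the numbers
\[
d_n^i=\frac{n^\nu\eta_n}{1-\beta_1^n}\biggl[\delta+\Bigl(\frac{\abs{\bbM_n^i}}{1-\beta_2^n}\Bigr)^{1/2}\biggr]^{-1}
\]
lie in $[\lambda,1/\lambda]$. Theorem~\ref{thm:main} now applies to the objective $\lambda\cL$ and the momentum $\lambda\m$, with $\bbA_n=\lambda^{-1}\operatorname{diag}(d_n^1,\dots,d_n^\fd)$, $\alpha_n=\beta_1$, $p_n=1$, and $\mu_n=0$. Replacing the resulting constant $\fC$ by $\fC/\lambda$ gives \eqref{eq:result} for $\cL$.
\end{proof}

\subsubsection*{Use of large language models}
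This article, including its proofs, was written by a large language model.

\end{document}
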